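# Real Log Canonical Thresholds of Multinomial Mixtures with an Arbitrary Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian free energy of a singular model is governed by its real log canonical threshold and multiplicity. T. Watanabe and S. Watanabe found these constants for a two-component multinomial mixture whose true distribution is a single multinomial with positive parameters. We determine them for any numbers $H\ge H^*$ of model and true components when the number of trials is at least $2H^*$. Four trials suffice if the true components are linearly independent. The true parameters may have zero entries, and the Dirichlet hyperparameters are arbitrary. We also solve two families with fewer trials, one of which contains every remaining binomial mixture with positive true parameters. There the critical hyperparameter can depend on the number of components and the number of trials.

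***Keywords***: multinomial mixtures, real log canonical thresholds, free energy, generalization error, phase transition

## 1 Introduction

A multinomial mixture describes count data drawn from several unobserved groups, such as documents on different topics. The number of groups is usually unknown, so the fitted model may have more components than the true distribution. The model is then singular, and its dimension no longer determines the behavior of the marginal likelihood.

Singular learning theory [2, 3] replaces the dimension by the real log canonical threshold (RLCT) $\lambda$ and the multiplicity $m$. The free energy satisfies
$$\mathbb E[F_n]=n\mathcal S+\lambda\log n-(m-1)\log\log n+O(1),\tag{1.1}$$
where $\mathcal S$ is the entropy of the true distribution. The criterion sBIC [6] needs these constants for every pair of a model size $H$ and a true size $H^*$. For multinomial mixtures, Watanabe and Watanabe [1] obtained them for $(H,H^*)=(2,1)$ and left general component numbers open.

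In this paper we treat general $H$ and $H^*$. Consider $L$ categories, $M\ge 2H^*$ trials, positive true parameters, and a symmetric Dirichlet prior with hyperparameter $\alpha$ on the mixing ratio. In this simplest case our result is
$$\lambda=\frac{H^*L-1}{2}+\frac{H-H^*}{2}\min\Big(\alpha,\frac{L-1}{2}\Big),\qquad m=\begin{cases}H-H^*+1&(\alpha=\frac{L-1}2)\\ 1&(\text{otherwise}).\end{cases}\tag{1.2}$$
The main theorem also allows true parameters on the boundary of the simplex, where a second phase transition can occur. Its second part concerns smaller $M$, where the true mixing measure need not be identifiable. Formula (1.2) can then fail, already for $M=2H^*-1$. We find its replacement for collinear true components and for linearly independent true components with two trials.

Sections 2 and 3 fix the notation, and Section 4 reviews earlier results. The theorems are stated in Section 5 and proved in Section 6. Section 7 describes the phase transitions, and Section 8 lists what remains open.

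## 2 Bayes estimation

Let $X^n=(X_1,\dots,X_n)$ be an independent sample from a **true distribution** $q$ on a finite set. For a **probability model** $p(x|w)$, $w\in W$, and a **prior** $\varphi(w)$, the **marginal likelihood** and the **free energy** are
$$Z_n=\int\varphi(w)\prod_{i=1}^np(X_i|w)\,dw,\qquad F_n=-\log Z_n .$$
The **generalization error** $G_n$ is the Kullback–Leibler divergence from $q$ to the posterior mean of $p(\cdot|w)$. The **mean error function** and the **entropy** are
$$K(w)=\sum_xq(x)\log\frac{q(x)}{p(x|w)},\qquad \mathcal S=-\sum_xq(x)\log q(x).$$

We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $q$, the model and the prior. We write $f\asymp g$ if also $g\lesssim f$. The **RLCT** and the **multiplicity** are defined by
$$V(\varepsilon):=\int_{K(w)\le\varepsilon^2}\varphi(w)\,dw\asymp\varepsilon^{2\lambda}\Big(\log\frac1\varepsilon\Big)^{m-1}\qquad(\varepsilon\to0).\tag{2.1}$$
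For Dirichlet priors this agrees with the usual definition, in which $-\lambda$ is the largest pole of $\int_{K\le1}K^z\varphi\,dw$ and $m$ is its order [2, Chapter 7]. The form (2.1) also applies to priors that are only comparable to Dirichlet priors.

Lemma 6.3 derives (1.1) from (2.1), even when $q$ has zeros. Since $\mathbb E[G_n]=\mathbb E[F_{n+1}]-\mathbb E[F_n]-\mathcal S$, it follows that
$$\sum_{i=0}^{n-1}\mathbb E[G_i]=\lambda\log n-(m-1)\log\log n+O(1).$$
For the termwise expansion $\mathbb E[G_n]=\lambda/n+o(1/n)$ when $q>0$, see [1, 3]. We do not use it.

## 3 Multinomial Mixtures

### 3.1 The model

Let $L,M\ge2$ and $[L]=\{1,\dots,L\}$. Put
$$D=\Big\{x\in\mathbb Z_{\ge0}^L:\sum_\ell x_\ell=M\Big\},\qquad B=\Big\{b\in\mathbb R_{\ge0}^L:\sum_\ell b_\ell=1\Big\}.$$
The **multinomial mixture** with $H$ components is
$$p(x|w)=\sum_{h=1}^Ha_h\,\mathrm{Mul}_L(x|b_h),\qquad \mathrm{Mul}_L(x|b)=M!\prod_{\ell=1}^L\frac{b_\ell^{x_\ell}}{x_\ell!}\qquad(x\in D).$$
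The parameter set $W$ is given by $a_h\ge0$, $\sum_ha_h=1$ and $b_h\in B$.

### 3.2 The true distribution

Throughout, $r=H^*$, and $N=H-r\ge0$ is the number of redundant components. We assume
$$q(x)=\sum_{k=1}^ra_k^*\,\mathrm{Mul}_L(x|b_k^*),$$
with positive $a_k^*$ and distinct $b_k^*\in B$. The mixing measures are $\mu=\sum_ha_h\delta_{b_h}$ and $\mu^*=\sum_ka_k^*\delta_{b_k^*}$, and $\mu(f)$ means $\int f\,d\mu$.

The functions $\mathrm{Mul}_L(x|\cdot)$ form a basis of the space $\mathcal P_M$ of polynomials of degree at most $M$ on $B$. Hence
$$\|\mu-\mu^*\|:=\max_{x\in D}|p(x|w)-q(x)|$$
is the value at $\mu-\mu^*$ of a norm on the dual of $\mathcal P_M$.

The **interpolation degree** $\tau$ is the least integer such that polynomials of degree at most $\tau$ take arbitrary values at $b_1^*,\dots,b_r^*$. If these vectors span a space of dimension $d$, then $\tau\le r-d+1$. Indeed, one linear form separates $b_k^*$ from $d-1$ of the other points, and we multiply it by one linear form for each remaining point. Since $\tau=0$ for $r=1$, we obtain:

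- $\tau\le r-1$ always;
- $\tau\le r-2$ unless the points $b_k^*$ are collinear;
- $\tau\le1$ if they are linearly independent.

## 4 Previous Studies

The following theorem is our starting point. It extends a result of Matsuda for $L=3$, quoted in [1]. For $L=2$, see also [8, Lemma 4].

**Theorem 4.1 (two components [1]).** *Let $H=2$, $H^*=1$, and let $b_1^*$ have positive entries. Let the mixing ratio have the symmetric Dirichlet prior with hyperparameter $\alpha$, and let the prior of $b$ be positive and bounded. Then $\lambda=\frac{L-1}2+\min(\frac\alpha2,\frac{L-1}4)$. The multiplicity is $2$ if $\alpha=\frac{L-1}2$, and $1$ otherwise.*

For general component numbers, an upper bound is known for binomial mixtures, and an exact value is known for Poisson mixtures. Both concern positive bounded priors.

**Theorem 4.2 (binomial mixtures [7, Example 4.1]; see also [6]).** *If $L=2$, $M\ge2H^*$ and the true parameters are interior, then $\lambda\le(H+3H^*-2)/4$.*

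**Theorem 4.3 (Poisson mixtures [4]).** *A mixture of $d$-dimensional Poisson distributions has $\lambda=(H+3H^*-2)/4$ if $d=1$, and $\lambda=(dH^*+H-1)/2$ if $d\ge2$.*

The closest general result is due to Rousseau and Mengersen [5]. For strongly identifiable mixtures with interior true parameters of dimension $d$, they showed that redundant components empty when $\alpha<d/2$ and merge when $\alpha>d/2$. The exponent $\lambda$ of (1.2) occurs in their estimates of the marginal likelihood, and Drton and Plummer [6] use these estimates to bound the RLCT. Thus that value was expected in the strongly identifiable interior case.

The standard sufficient condition for strong identifiability of $H$-component multinomial mixtures is $M\ge3H-1$ [10], whereas our condition on $M$ does not involve $H$. The recent variational theory [17] also assumes strong identifiability and interior parameters. Boundary components were studied in [9] for a different model, the mixture of Bernoulli products. We know of no earlier determination, for multinomial mixtures, of the general multiplicities, the boundary values, or the values in Theorem 5.3(1).

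Several of our tools are borrowed.

- Testing against a nonnegative polynomial that vanishes on the true support is classical in moment problems [12]. That $2H^*$ trials determine the mixing measure is proved in [11].
- Expansion around the nearest true component is standard [5, 13].
- Lemma 6.1 is a form of the Newton polyhedron method [14], and Lemma 6.2 rests on the usual integrability criterion for hyperplane arrangements [15].
- Thresholds similar to those in Theorem 5.3(1) occur in Aoyagi's formulas for one-dimensional Vandermonde matrix-type singularities [16]. We do not use those formulas.

## 5 Main Theorem

### 5.1 The case $M\ge2\tau+2$

Assume that
$$\varphi(w)\asymp\prod_{h=1}^H\Big(a_h^{\alpha_h-1}\prod_{\ell=1}^Lb_{h\ell}^{\beta_\ell-1}\Big),\qquad\alpha_1\ge\dots\ge\alpha_H>0,\quad\beta_\ell>0.\tag{5.1}$$
A prior bounded above and away from zero corresponds to $\alpha_h=\beta_\ell=1$.

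Let $S_k=\{\ell:b_{k\ell}^*>0\}$. Let $\mathcal N$ be the family of sets $I\subset[L]$ with $|I|\le M$ that are contained in no $S_k$. These are the supports of the outcomes $x$ with $q(x)=0$. For $\ell\notin S_k$, put $\theta_{k\ell}=1$ if $S_k\cup\{\ell\}$ contains a member of $\mathcal N$, and $\theta_{k\ell}=\frac12$ otherwise. Define
$$\lambda_0=\frac12\Big(\sum_{k=1}^r|S_k|-1\Big)+\sum_{k=1}^r\sum_{\ell\notin S_k}\theta_{k\ell}\beta_\ell .$$

The contribution of one redundant component is given by $r+L$ linear programs. Their variables are nonnegative, and each program includes the constraints
$$s+\sum_{\ell\in I}z_\ell\ge1\qquad(I\in\mathcal N).$$

- $(\mathrm P_k)$, $k\in[r]$: minimize $\alpha s+(|S_k|-1)t+\sum_\ell\beta_\ell z_\ell$ subject to $z_\ell=0$ for $\ell\in S_k$, $\ s+z_\ell\ge\frac12$ for $\ell\notin S_k$, and $s+2t\ge\frac12$. If $|S_k|=1$, omit $t$ and the last constraint.
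- $(\mathrm Q_j)$, $j\in[L]$: minimize $\alpha s+\sum_\ell\beta_\ell z_\ell$ subject to $z_j=0$ and $s\ge\frac12$.

Let $\Lambda(\alpha)$ be the smallest of these minima. Let $\iota(\alpha)$ be the largest dimension of the set of minimizers among the programs attaining $\Lambda(\alpha)$.

**Theorem 5.1 (Main Theorem, first part).** *Assume (5.1) and $M\ge2\tau+2$. The latter holds whenever $M\ge2H^*$, and whenever $M\ge4$ and the $b_k^*$ are linearly independent. Then, for every $H\ge H^*$,*
$$\lambda=\lambda_0+\sum_{h=r+1}^H\Lambda(\alpha_h),\qquad m=1+\sum_{h=r+1}^H\iota(\alpha_h).$$

**Corollary 5.2 (closed forms).**

1. *Suppose $q(x)>0$ for all $x$, and put $\gamma=\min_k\big(\frac{|S_k|-1}2+\sum_{\ell\notin S_k}\beta_\ell\big)$. Then $\Lambda(\alpha)=\frac12\min(\alpha,\gamma)$. Moreover $\iota(\alpha)=1$ if $\alpha=\gamma$, and $\iota(\alpha)=0$ otherwise. In particular, Theorem 5.1 gives (1.2) when all $b_{k\ell}^*>0$ and all $\alpha_h=\alpha$.*
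2. *Suppose all $b_k^*$ have the same support $S\ne[L]$, and put $\beta_0=\sum_{\ell\notin S}\beta_\ell$. Then*
$$\lambda_0=\frac{r|S|-1}2+r\beta_0,\qquad\Lambda(\alpha)=\min\Big(\alpha,\ \frac{\alpha+\beta_0}2,\ \beta_0+\frac{|S|-1}4\Big).$$
*Moreover $\iota(\alpha)=1$ if $\alpha\in\{\beta_0,\ \beta_0+\frac{|S|-1}2\}$, and $\iota(\alpha)=0$ otherwise.*

### 5.2 Fewer trials

Write $T_i=i(i+1)/2$.

**Theorem 5.3 (Main Theorem, second part).** *Let $r\ge2$ and $N\ge1$. Assume that all $b_{k\ell}^*>0$ and that $\varphi(w)\asymp\prod_ha_h^{\alpha-1}$.*

**(1)** *Let the $b_k^*$ be collinear and $M\in\{2r-2,2r-1\}$. Put $c=L-2$, $E=M-r$, and*
$$\Theta=\begin{cases}cE&(N>cT_E)\\[1mm] \dfrac Nj+\dfrac{c(j-1)}2&(cT_{j-1}<N\le cT_j,\ 1\le j\le E),\end{cases}\qquad\alpha_{\rm cr}=\frac c2+\frac{\Theta}{2N}.$$
*Let $\chi=1$ if $N\in\{cT_1,\dots,cT_E\}$, and $\chi=0$ otherwise. Then*
$$\lambda=\frac{M+rc}2+\frac N2\min(\alpha,\alpha_{\rm cr}),\qquad m=\begin{cases}1&(\alpha<\alpha_{\rm cr})\\ 1+\chi+N&(\alpha=\alpha_{\rm cr};\ E=0\text{ or }N\le c)\\ 2+\chi&(\alpha=\alpha_{\rm cr};\ E\ge1\text{ and }N>c)\\ 1+\chi&(\alpha>\alpha_{\rm cr}).\end{cases}$$

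**(2)** *Let the $b_k^*$ be linearly independent and $M=2$. Then*
$$\lambda=\frac12\Big(rL-\binom r2-1\Big)+\frac N2\min\Big(\alpha,\frac{L-r}2\Big).$$
*The multiplicity is $N+1$ if $\alpha=\frac{L-r}2$, and $1$ otherwise.*

**(3)** *Let the $b_k^*$ be linearly independent and $M=3$. Then (1.2) holds if $N(r-1)<L-r$, and also if $\alpha<\frac{L-r}2\big(1+\frac1N\big)$.*

For $N=0$, the same proof gives the first term of each formula for $\lambda$, and $m=1$.

**Remark 5.4.** Part (1) also covers collinear components with $2\le M<2r-2$. Take the Gauss quadrature rule for $\mu^*$ with $r'=\lfloor M/2\rfloor+1$ nodes. It has positive weights and distinct nodes in the convex hull of the $b_k^*$, and it is exact up to degree $2r'-1\ge M$. It therefore represents the same $q$, and part (1) applies with $r'$ in place of $r$.

Hence, for positive true parameters and the priors of Theorem 5.3, the pair $(\lambda,m)$ is determined for all $H$ and $\alpha$ in each of the following cases:

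- $M\ge2H^*-2$, which includes every case with $H^*\le2$;
- collinear true components, which includes every binomial mixture;
- linearly independent true components and $M\ne3$.

For the uniform prior, part (3) also settles $M=3$ for linearly independent components with $H^*\le L-2$.

## 6 Proof of the Main Theorem

We estimate $V(\varepsilon)$ directly, for small $\varepsilon$. When we describe a set by conditions such as $f\lesssim\varepsilon$, we mean that it lies between two sets defined by these conditions with different constants. Such constants do not affect (2.1).

### 6.1 Properties of the integrals

**Lemma 6.1.** *Let $\Pi=\{z\in\mathbb R_{\ge0}^d:g_i\cdot z\ge c_i\text{ for all }i\}$ be a polyhedron with nonempty interior, and let $\kappa\in\mathbb R_{>0}^d$. Suppose $\kappa\cdot z$ attains its minimum $\Lambda$ over $\Pi$ exactly on a face $F$ of dimension $\iota$. Then the integral of $\prod_jx_j^{\kappa_j-1}$ over $\{x\in[0,1]^d:x^{g_i}\le\varepsilon^{2c_i}\text{ for all }i\}$ is $\asymp\varepsilon^{2\Lambda}(\log\frac1\varepsilon)^\iota$.*

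*Proof.* Put $x_j=\varepsilon^{2z_j}$ and $T=2\log\frac1\varepsilon$. The integral becomes $T^d\int_\Pi e^{-T\kappa\cdot z}dz$. Let $\Pi_\eta=\{z\in\Pi:\kappa\cdot z\le\Lambda+\eta\}$.

For $\eta\le1$, this set lies within distance $O(\eta)$ of the bounded polytope $F$, as one sees by writing $z$ in terms of the vertices and extreme rays of $\Pi$. It contains $(1-\delta\eta)F+\delta\eta U$, where $U$ is a fixed ball in $\Pi$ and $\delta$ is a small constant. So its volume is $\asymp\eta^{d-\iota}$. For $\eta\ge1$ its volume is $O(\eta^d)$. Integration over $\eta$ gives $\int_\Pi e^{-T\kappa\cdot z}dz\asymp e^{-T\Lambda}T^{\iota-d}$. ∎

**Lemma 6.2.** *Let $N\ge2$, $0<\kappa<1$, $0\le\kappa'\le\kappa$, and $N\kappa+\binom N2\kappa'\le N$. Then*
$$\prod_h|\omega_h|^{-\kappa_h}\prod_{h<h'}|\omega_h-\omega_{h'}|^{-\kappa_{hh'}}$$
*is integrable on the unit sphere of $\mathbb R^N$ for all nonnegative $\kappa_h$ and $\kappa_{hh'}$ sufficiently close to $\kappa$ and $\kappa'$ respectively.*

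*Proof.* A product $\prod_i|l_i|^{-s_i}$, with linear forms $l_i$ and $s_i\ge0$, is integrable on the sphere provided that
$$\sum_{i:\ l_i|_F=0}s_i<\operatorname{codim}F$$
for every nonzero intersection $F$ of their kernels. This follows by induction on the dimension. Near a nonzero point only the forms vanishing there matter, and they are forms on some $\mathbb R^N/F$. In polar coordinates on that space, the induction hypothesis controls the angular integral, and the inequality for $F$ controls the radial one.

In our case $F$ is defined by disjoint blocks of coordinates that vanish or coincide, and it suffices to check each block. For $k\le N-1$ vanishing coordinates we need $\kappa+(k-1)\kappa'/2<1$. This follows from $\kappa+(N-1)\kappa'/2\le1$ if $\kappa'>0$, and from $\kappa<1$ otherwise. For $2\le k\le N$ coinciding coordinates we need $k\kappa'/2<1$, which holds because $N\kappa'/2<\kappa+(N-1)\kappa'/2$. These strict inequalities survive small perturbations. ∎

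### 6.2 The restriction on the parameter set

The function $K$ can be infinite, and it is not comparable to a sum of squares when $q$ has zeros. We handle both points with the squared Hellinger distance $\mathcal H(w)=\sum_x(\sqrt{p(x|w)}-\sqrt{q(x)})^2$. Put
$$R(b)=\sum_{I\in\mathcal N}\prod_{\ell\in I}b_\ell .$$

**Lemma 6.3.** *The condition $K\lesssim\varepsilon^2$ is equivalent to*
$$\|\mu-\mu^*\|\lesssim\varepsilon,\qquad\mu(R)\lesssim\varepsilon^2.\tag{6.1}$$
*Moreover, (2.1) implies (1.1).*

*Proof.* We have $\mathcal H\le K$ on $W$. Writing $K=\sum_x(q\log\frac qp-q+p)$ shows that $K\lesssim\mathcal H$ on the restricted set $\{w:p(x|w)\ge q(x)/2\text{ for all }x\}$. This set contains every $w$ with small $\mathcal H(w)$. So we may replace $K$ by $\mathcal H$. On all of $W$,
$$\mathcal H\asymp\|\mu-\mu^*\|^2+\sum_{x:\,q(x)=0}p(x|w).$$
If $x$ has support $I$, then $b^x\le\prod_{\ell\in I}b_\ell$. Conversely, for $I\in\mathcal N$, the expansion of $(\sum_\ell b_\ell)^{M-|I|}\prod_{\ell\in I}b_\ell$ contains only monomials $b^x$ with $q(x)=0$. Hence the last sum is $\asymp\mu(R)$, which gives (6.1).

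By (2.1), both $\int e^{-nK}\varphi\,dw$ and $\int e^{-n\mathcal H/2}\varphi\,dw$ are $\asymp n^{-\lambda}(\log n)^{m-1}$. Jensen's inequality gives
$$\mathbb E[F_n]-n\mathcal S\le-\log\int e^{-nK}\varphi\,dw.$$
For the other direction, let $\hat q$ be the empirical distribution and $Q_n=\sum_{q>0}(\hat q-q)^2/q$. From $\log t\le2(\sqrt t-1)$ and the Cauchy–Schwarz inequality,
$$\sum_{q>0}\hat q\log\frac pq\le-\mathcal H+2\sum_{q>0}\frac{\hat q-q}{\sqrt q}(\sqrt p-\sqrt q)\le-\frac{\mathcal H}2+2Q_n .$$
Since $\mathbb E[nQ_n]\le|D|$, we get $\mathbb E[F_n]-n\mathcal S\ge-\log\int e^{-n\mathcal H/2}\varphi\,dw-2|D|$. ∎

### 6.3 Properties of the general components

Partition $B$ into cells $B_1,\dots,B_r$ according to the nearest $b_k^*$, breaking ties by the index. Put
$$\rho_k(b)=|b-b_k^*|^2+\sum_{\ell\notin S_k}b_\ell,\qquad A_k=\mu(B_k)-a_k^*,\qquad C_k=\int_{B_k}(b-b_k^*)\,d\mu,$$
and let $\rho=\rho_k$ on $B_k$. For $j\ne k$, the function $\rho_j$ is bounded away from zero on $B_k$. Hence $\rho\asymp\min_k\rho_k$.

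**Lemma 6.4.** *For every $M$,*
$$\|\mu-\mu^*\|\lesssim\sum_k(|A_k|+|C_k|)+\mu(\rho).$$
*If $M\ge2\tau+2$, the reverse inequality also holds.*

*Proof.* For a fixed $f\in\mathcal P_M$, Taylor's formula on each cell gives
$$(\mu-\mu^*)(f)=\sum_k\big(A_kf(b_k^*)+C_k\cdot\nabla f(b_k^*)\big)+O(\mu(\rho)).\tag{6.2}$$
This proves the first claim.

Choose polynomials $e_k$ of degree at most $\tau$ with $e_k(b_j^*)=\delta_{jk}$. Replacing $e_r$ by $1-\sum_{k<r}e_k$, we may assume $\sum_ke_k=1$, so that $\sum_ke_k^2\ge1/r$. The polynomial $P=\sum_ke_k^2\rho_k$ has degree at most $2\tau+2$ and vanishes at every $b_k^*$. It satisfies $P\gtrsim\rho$ on $B$. Since $\mu$ is a positive measure,
$$\mu(\rho)\lesssim\mu(P)=(\mu-\mu^*)(P)\lesssim\|\mu-\mu^*\|.$$
Now apply (6.2) to $f=e_k^2g$ with $g$ affine. Such an $f$ has zero value and gradient at $b_j^*$ for $j\neq k$. Its value and gradient along $B$ at $b_k^*$ can be prescribed freely. This bounds $A_k$ and $C_k$. ∎

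The next lemma separates the redundant components from one another. Let $V_\alpha(\varepsilon)$ be the integral of $a^{\alpha-1}\prod_\ell b_\ell^{\beta_\ell-1}$ over
$$\{(a,b)\in[0,1]\times B:\ a\rho(b)\le\varepsilon,\ aR(b)\le\varepsilon^2\}.$$

**Lemma 6.5.** *For every $M$, we have $V(\varepsilon)\gtrsim\varepsilon^{2\lambda_0}\prod_{h>r}V_{\alpha_h}(\varepsilon)$. If $M\ge2\tau+2$, the reverse inequality also holds.*

*Proof.* Consider the conditions
$$\sum_k(|A_k|+|C_k|)+\mu(\rho)\lesssim\varepsilon,\qquad\mu(R)\lesssim\varepsilon^2.\tag{6.3}$$
By Lemma 6.4 they imply (6.1), and they are equivalent to it if $M\ge2\tau+2$. So it suffices to find their prior volume.

*Step 1: separating the conditions.* Under (6.3), each cell $B_k$ contains a component of weight at least $a_k^*/(2H)$. Suppose for now that this is component $k$. Let $S_k'$ be $S_k$ with one element removed. We claim that (6.3) is then equivalent to
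$$a_h\rho(b_h)\lesssim\varepsilon,\qquad a_hR(b_h)\lesssim\varepsilon^2\qquad(h>r),\tag{6.4}$$
together with the following conditions for $k\le r$:
$$|A_k|\lesssim\varepsilon\ \ (k<r),\qquad|C_{k\ell}|\lesssim\varepsilon\ \ (\ell\in S_k'),\qquad b_{k\ell}\lesssim\varepsilon^{2\theta_{k\ell}}\ \ (\ell\notin S_k).\tag{6.5}$$

Assume (6.3). Then $\rho_k(b_k)\lesssim\varepsilon$, so $b_{k\ell}\asymp1$ for $\ell\in S_k$ and $b_{k\ell}\lesssim\varepsilon$ for $\ell\notin S_k$. If $\theta_{k\ell}=1$, a member of $\mathcal N$ inside $S_k\cup\{\ell\}$ must contain $\ell$, and so $b_{k\ell}\lesssim R(b_k)\lesssim\varepsilon^2$. The other conditions are immediate.

Conversely, assume (6.4) and (6.5). For $\ell\notin S_k$,
$$0\le C_{k\ell}\le b_{k\ell}+\sum_{h>r}a_h\rho(b_h)\lesssim\varepsilon.$$
Since $\sum_kA_k=0$ and $\sum_\ell C_{k\ell}=0$, all $A_k$ and $C_k$ are $O(\varepsilon)$. The Cauchy–Schwarz inequality gives
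$$|b_k-b_k^*|^2\lesssim|C_k|^2+\sum_{h>r}a_h\rho(b_h)\lesssim\varepsilon,\tag{6.6}$$
so $\rho_k(b_k)\lesssim\varepsilon$. Each $I\in\mathcal N$ has either at least two elements outside $S_k$, or exactly one such element $\ell$, for which $\theta_{k\ell}=1$. Hence $R(b_k)\lesssim\varepsilon^2$, and the claim follows.

*Step 2: the upper bound.* Fix the components $h>r$. Then $A_k$ is a translate of $a_k$. For fixed $a_k$, the quantity $C_{k\ell}$ is an affine function of $b_{k\ell}$ with slope $a_k\asymp1$. The prior factors of $a_k$ and of $b_{k\ell}$, $\ell\in S_k$, are $\asymp1$. So the integral over (6.5) is at most a constant times
$$\varepsilon^{r-1}\prod_k\Big(\varepsilon^{|S_k|-1}\prod_{\ell\notin S_k}\varepsilon^{2\theta_{k\ell}\beta_\ell}\Big)=\varepsilon^{2\lambda_0}.\tag{6.7}$$
Integration over (6.4) gives $\prod_{h>r}V_{\alpha_h}$ up to a constant. Any other choice of the $r$ heavy components gives a product over another set of $N$ indices. That product is no larger, because $V_\alpha$ decreases in $\alpha$.

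*Step 3: the lower bound.* Restrict to $a_h\le\delta$ for $h>r$, with $\delta$ a small constant. The substitution $a\mapsto\delta a$ shows that this retains at least the fraction $\delta^{\alpha_h}$ of $V_{\alpha_h}$. Choose any values satisfying (6.5), and solve the affine relations of Step 2 for $a_k$ and $b_k$. Then $a_k\ge a_k^*/2$, and (6.6) shows that $b_k\in B_k$. The solution is therefore a point of $W$ satisfying (6.3), and the order (6.7) is attained. ∎

**Lemma 6.6.** $V_\alpha(\varepsilon)\asymp\varepsilon^{2\Lambda(\alpha)}(\log\frac1\varepsilon)^{\iota(\alpha)}$.

*Proof.* Near $b_k^*$, use the coordinates $u=(b_\ell-b_{k\ell}^*)_{\ell\in S_k'}$ and $(b_\ell)_{\ell\notin S_k}$. There
$$\rho\asymp|u|^2+\sum_{\ell\notin S_k}b_\ell,\qquad R\asymp\sum_{I\in\mathcal N}\prod_{\ell\in I\setminus S_k}b_\ell .$$
If $|S_k|\ge2$, polar coordinates in $u$ give the weight $|u|^{|S_k|-2}$. After a constant rescaling, Lemma 6.1 applies with $a=\varepsilon^{2s}$, $|u|=\varepsilon^{2t}$ and $b_\ell=\varepsilon^{2z_\ell}$. The resulting program is $(\mathrm P_k)$.

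Away from the $b_k^*$, the condition $a\rho\lesssim\varepsilon$ forces $a\lesssim\varepsilon$. Conversely, $a\lesssim\varepsilon$ implies $a\rho\lesssim\varepsilon$ on all of $B$. It thus remains to add the integral over $\{a\lesssim\varepsilon,\ aR\lesssim\varepsilon^2\}$. Cover $B$ by the sets $\{b_j\ge1/L\}$. On the $j$-th set, $(b_\ell)_{\ell\ne j}$ ranges over a region between $[0,1/L]^{L-1}$ and $[0,1]^{L-1}$, and Lemma 6.1 gives the program $(\mathrm Q_j)$. The sum of the $r+L$ contributions has the stated order. ∎

### 6.4 Properties of mixtures with few trials

We now work under the assumptions of Theorem 5.3, so $R=0$. Here the redundant components can cancel one another and cannot be separated.

Choose affine coordinates $b=(u,v)\in\mathbb R^d\times\mathbb R^c$ in which the affine hull of the $b_k^*$ is $\{v=0\}$, the origin lies in $B$, and $B$ has diameter at most $1$. The three cases of the theorem have the following data, where the last column defines $\nu$.

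| Case | $d$ | $c$ | $\tau$ | $\nu$ |
|---|---|---|---|---|
| (1) | $1$ | $L-2$ | $r-1$ | $M$ |
| (2) | $r-1$ | $L-r$ | $1$ | $\binom{r+1}2-1$ |
| (3) | $r-1$ | $L-r$ | $1$ | $r^2-1$ |

For $y\in[1,\infty)^N$ and $\xi\in(\mathbb R^d)^N$, define
$$\Psi(y,\xi)=\begin{cases}\displaystyle\max_{|\Gamma|\le E}\ |\Delta(\xi_\Gamma)|\prod_{h\in\Gamma}y_h|\xi_h|&\text{in case (1)}\\ 1&\text{in case (2)}\\ \max(1,\max_hy_h|\xi_h|)&\text{in case (3).}\end{cases}$$
Here $\Gamma$ runs over subsets of the $N$ indices, $\Delta(\xi_\Gamma)=\prod_{h<h'\in\Gamma}(\xi_{h'}-\xi_h)$, and the empty set contributes $1$. Put $\sigma=2\alpha-c$ and
$$\mathcal I(y)=\int_{\max_h|\xi_h|\le1}\Psi(y,\xi)^{-c}\,d\xi,\qquad\mathcal J(Y)=\int_{[1,Y]^N}\mathcal I(y)\prod_hy_h^\sigma\frac{dy_h}{y_h}.$$

**Lemma 6.7.** *In all three cases, $V(\varepsilon)\lesssim\varepsilon^{\nu+rc+N\alpha}\mathcal J(\varepsilon^{-1/2})$. In cases (1) and (2), the reverse inequality also holds.*

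*Proof.* Let $U$ be the vector of the numbers $(\mu-\mu^*)(f)$, where $f$ runs over the nonconstant monomials in $u$ of degree at most $M$. Every monomial of degree at least two in $v$ is $O(|v|^2)$, and $|v|^2\in\mathcal P_M$. Therefore
$$\|\mu-\mu^*\|\asymp|U|+\sum_g\Big|\sum_ha_hg(u_h)v_h\Big|+\sum_ha_h|v_h|^2,\tag{6.8}$$
where $g$ runs over a basis of the polynomials in $u$ of degree at most $M-1$. By compactness, it suffices to prove the upper bound in a small neighborhood of each $w^0\in W$ with $K(w^0)=0$.

*Step 1: local coordinates.* The polynomials in $u$ of degree at most $\tau$ form a space of dimension $r$. Since $2\tau\le M$, every nonzero such $f$ satisfies $\mu^0(f^2)=\mu^*(f^2)>0$, where $\mu^0$ is the mixing measure of $w^0$. Hence $w^0$ has $r$ components of positive weight at which interpolation in this space is unique. Relabel them $1,\dots,r$. The points $u_1^0,\dots,u_r^0$ are distinct in case (1), and affinely independent in cases (2) and (3).

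For $h>r$, put $\xi_h=u_h-u_k$ if $u_h^0=u_k^0$ for some $k\le r$, and $\xi_h=u_h$ otherwise. Near $w^0$,
$$\min_{k\le r}|u_h-u_k|\gtrsim|\xi_h|,\qquad|u_h-u_{h'}|\gtrsim|\xi_h-\xi_{h'}|\qquad(h,h'>r).\tag{6.9}$$
Indeed, each left side either equals the right side or is bounded away from zero. We use three groups of coordinates:
$$(a_1,\dots,a_{r-1},u_1,\dots,u_r),\qquad(a_h,\xi_h)_{h>r},\qquad(v_1,\dots,v_H).$$

*Step 2: the first group.* At $w^0$, the derivatives of $U$ in the first group are positive multiples of the functionals
$$f\mapsto f(u_k^0)-f(u_r^0)\quad(k<r),\qquad f\mapsto\partial_if(u_k^0)\quad(k\le r).$$
In cases (1) and (2), only constants are annihilated by all of them. In case (1), a polynomial of degree at most $2r-1$ with $r$ double roots is zero. In case (2), the gradient of a quadratic is affine, so it vanishes identically if it vanishes on an affine basis. Thus in these two cases $U$ is a submersion to $\mathbb R^\nu$ in the first group. In case (3), the $r^2-1$ functionals are independent, as the cubics $e_k^2g$ from the proof of Lemma 6.4 show.

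In every case we can replace $\nu$ coordinates of the first group by components of $U$. So the condition $|U|\lesssim\varepsilon$ confines the first group to a set of measure $O(\varepsilon^\nu)$, uniformly in the second group.

*Step 3: the third group.* Let $e_1,\dots,e_r$ now be the Lagrange polynomials of degree $\tau$ for the current points $u_1,\dots,u_r$. Complete them to a basis in degree at most $M-1$ by the following polynomials $g_i$:

- in case (1), $u^{i-1}\pi(u)$ for $1\le i\le E$, where $\pi(u)=\prod_{k\le r}(u-u_k)$;
- in case (2), none;
- in case (3), $e_ke_{k'}$ for $k<k'$.

This basis varies continuously near $w^0$, so it may be used in (6.8). Put $\bar v_k=a_kv_k+\sum_{h>r}a_he_k(u_h)v_h$. The conditions on $v$ become $|\bar v_k|\lesssim\varepsilon$ for $k\le r$, and
$$\sum_{h>r}|v_h|^2\lesssim1,\qquad\sum_{h>r}a_h|v_h|^2\lesssim\varepsilon,\qquad\sum_i\Big|\sum_{h>r}a_hg_i(u_h)v_h\Big|^2\lesssim\varepsilon^2.\tag{6.10}$$
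The remaining requirement $|v_k|^2\lesssim\varepsilon$ follows from these by the Cauchy–Schwarz inequality. Integration over the $\bar v_k$ gives $\varepsilon^{rc}$.

Let $A=\operatorname{diag}(a_h/\varepsilon)_{h>r}$ and $G=(g_i(u_h))_{h>r,\,i}$. Condition (6.10) places each of the $c$ columns of $(v_h)_{h>r}$ in an ellipsoid with matrix $\mathbf 1+A+AGG^{\mathsf T}A$. So its volume is comparable to the determinant of this matrix raised to the power $-c/2$.

Put $y_h=\max(1,a_h/\varepsilon)^{1/2}$. The diagonal entries of $A^2(\mathbf 1+A)^{-1}$ differ from $y_h^2$ by at most $1$, and $G$ is bounded. Hence the determinant is
$$\det(\mathbf 1+A)\det\big(\mathbf 1+G^{\mathsf T}A^2(\mathbf 1+A)^{-1}G\big)\asymp\Big(\prod_hy_h^2\Big)\det\big(\mathbf 1+G^{\mathsf T}\operatorname{diag}(y)^2G\big).$$
By the Cauchy–Binet formula, the last determinant is the sum of the squares of all minors of $\operatorname{diag}(y)G$, including the empty minor $1$. We claim that it is $\gtrsim\Psi^2$. Case (2) is trivial.

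In case (1), a minor with row set $\Gamma$ equals $\Delta(u_\Gamma)\prod_{h\in\Gamma}y_h\pi(u_h)$ times a polynomial in $u_\Gamma$. That polynomial is $1$ for the first $|\Gamma|$ columns. So the determinant is comparable to
$$\max_{|\Gamma|\le E}\Delta(u_\Gamma)^2\prod_{h\in\Gamma}y_h^2\pi(u_h)^2,\tag{6.11}$$
and (6.9) proves the claim.

In case (3), given $u$, choose $k$ with $|e_k(u)|\ge1/r$. The identity $u-u_k=\sum_{k'\ne k}e_{k'}(u)(u_{k'}-u_k)$ gives $\max_i|g_i(u)|\gtrsim|u-u_k|$. The claim follows from (6.9) and the minors of size at most one.

*Step 4: the second group.* We have shown that
$$V(\varepsilon)\lesssim\varepsilon^{\nu+rc}\int_{[0,1]^N}\mathcal I(y)\prod_ha_h^{\alpha-1}y_h^{-c}\,da.\tag{6.12}$$
Multiplying each $y_h$ by a factor $\asymp1$ changes $\mathcal I$ by a factor $\asymp1$. Thus the range $a_h\le\varepsilon$ contributes the same order as the range $\varepsilon\le a_h\le2\varepsilon$. The substitution $a_h=\varepsilon y_h^2$ now gives the upper bound.

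*Step 5: the lower bound in cases (1) and (2).* Take $w^0$ with $(a_k,b_k)=(a_k^*,b_k^*)$ for $k\le r$, and $(a_h,b_h)=(0,b_1^*)$ for $h>r$. Near this point the only active inequalities defining $W$ are $a_h\ge0$ for $h>r$.

Since $U$ is a submersion in the first group, there is a $\delta>0$ such that the measure in Step 2 is $\asymp\varepsilon^\nu$ whenever all $a_h,|\xi_h|\le\delta$. With small constants in (6.10), the whole set of Step 3 stays in the neighborhood. In case (1) we have $|\pi(u_h)|\asymp|\xi_h|$ and $\Delta(u_\Gamma)=\Delta(\xi_\Gamma)$, so (6.11) is $\asymp\Psi^2$.

This gives the reverse of (6.12), with the integration restricted to $a_h,|\xi_h|\le\delta$. Rescaling $a$ and $\xi$ by $\delta$ removes the restriction at the cost of a constant. ∎

It remains to estimate $\mathcal I$. Let $y_-$, $y_+$ and $\bar y$ denote the minimum, the maximum and the geometric mean of the $y_h$.

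**Lemma 6.8.** *In case (1), the following hold.*

*(a) If $cE=0$, then $\mathcal I\asymp1$.*

*(b) If $E\ge1$ and $N\le c$, then $(\log2y_-)^\chi\lesssim\mathcal I(y)\prod_hy_h\lesssim(\log2y_+)^\chi$.*

*(c) If $cE>0$ and $N>c$, then for some $\eta'>0$,*
$$\mathcal I(y)\lesssim\bar y^{-\Theta}(\log2\bar y)^\chi\,(y_-/y_+)^{\eta'}.$$
*The reverse inequality holds when $y_+\le2y_-$.*

*Proof.* Part (a) is clear.

(b) Here $\chi=1$ exactly when $N=c$. Put $\zeta_h=y_h\xi_h$ and $Z=\max(1,\max_h|\zeta_h|)$. For $X\ge1$,
$$\int_{Z\le X}Z^{-c}\,d\zeta\asymp(\log2X)^\chi .$$
The upper bound follows from $\Psi\ge Z$ and $Z\le y_+$. On the region $Z\le\sqrt{y_-}$ we have $|\xi_h|\le1/Z$. There a term of $\Psi$ with $|\Gamma|=i$ is $\lesssim Z^{i-i(i-1)/2}\le Z$, which gives the lower bound.

(c) Let $j$ be the least integer with $cT_j\ge N$, so $2\le j\le N$. Write $\xi=t\omega$ with $|\omega|=1$ and $t\le\sqrt N$.

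*Upper bound.* Let $\mathsf p$ be a probability distribution on the sets $\Gamma$ with $|\Gamma|\le E$. Put
$$\mathsf p_h=\mathsf p(h\in\Gamma),\qquad\mathsf p_{hh'}=\mathsf p(h,h'\in\Gamma),\qquad\overline T=\sum_\Gamma\mathsf p(\Gamma)T_{|\Gamma|}.$$
A maximum is at least any weighted geometric mean, so
$$t^N\Psi^{-c}\le\Big(t^{N-c\overline T}\prod_hy_h^{-c\mathsf p_h}\Big)\Big(\prod_h|\omega_h|^{-c\mathsf p_h}\prod_{h<h'}|\omega_h-\omega_{h'}|^{-c\mathsf p_{hh'}}\Big).\tag{6.13}$$
We call the two factors radial and angular. The left side is to be integrated against $\frac{dt}t\,d\omega$. Let $\mathsf u_i$ be the uniform distribution on the sets of size $i$. We begin with the following distribution $\mathsf p^0$.

- If $j>E$, take $\mathsf p^0=\mathsf u_E$. The radial factor is $t^{N-cT_E}\,\bar y^{-\Theta}$, and $N-cT_E>0$.
- If $j\le E$, take $\mathsf p^0=(1-\vartheta)\mathsf u_{j-1}+\vartheta\mathsf u_j$ with $\vartheta=(N/c-T_{j-1})/j\in(0,1]$. Then $c\overline T=N$ and $c(j-1+\vartheta)=\Theta$, so the radial factor is $\bar y^{-\Theta}$. Also $\vartheta=1$ exactly when $\chi=1$.

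Put $\kappa=c\mathsf p_h^0>0$ and $\kappa'=c\mathsf p_{hh'}^0\le\kappa$. Then $N\kappa+\binom N2\kappa'=c\overline T\le N$. Either this inequality is strict or $\kappa'>0$, so $\kappa<1$. By Lemma 6.2, the angular factor is integrable for every $\mathsf p$ near $\mathsf p^0$. We make two perturbations of a small fixed size $\eta$.

First, $\mathsf p^0$ gives positive mass to all sets of some size $i$ with $1\le i\le N-1$. Take $i=E$ if $j>E$. Otherwise take $i=j-1$ if $\vartheta<1$, and $i=j<cT_j=N$ if $\vartheta=1$. Choose distinct indices $h_\pm$ with $y_{h_\pm}=y_\pm$, and a set $\Gamma$ of size $i$ containing $h_-$ but not $h_+$. Move mass $\eta$ from $\Gamma$ to the set obtained by replacing $h_-$ with $h_+$. This multiplies the radial factor by $(y_-/y_+)^{c\eta}$. If $j>E$, integration of (6.13) now gives the upper bound.

Second, if $j\le E$, add $\pm\eta(\mathsf u_{j-1}-\mathsf u_j)$. This multiplies the radial factor by $(\bar yt^j)^{\pm c\eta}$. The plus sign is always admissible, and the minus sign is admissible if $\chi=0$. At each point take the smallest of the available radial factors, including the one without the second perturbation. Only finitely many distributions occur, so their angular factors have a common integrable majorant. The upper bound then follows from
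$$\int_0^\infty\min\Big(\bar yt^j,\frac1{\bar yt^j}\Big)^{c\eta}\frac{dt}t\lesssim1\quad(\chi=0),\qquad\int_0^{\sqrt N}\min(\bar yt^j,1)^{c\eta}\frac{dt}t\lesssim\log2\bar y\quad(\chi=1).$$

*Lower bound.* If $y_+\le2y_-$ and $t\le1$, then
$$\Psi\lesssim\max_{0\le i\le E}\bar y^it^{T_i}.$$
For $j>E$ the right side is at most $\bar y^E$, which suffices. Let $j\le E$. The ratio of the $i$-th term to the preceding one is $\bar yt^i$, so the $j$-th term is the largest on the shell $\bar y^{-1/j}\le t\le\bar y^{-1/(j+1)}$. By monotonicity in $t$, we have $\Psi\lesssim\bar y^{(j-1)/2}$ on the ball $t\le\bar y^{-1/j}$. This ball contributes $\gtrsim\bar y^{-\Theta}$. If $\chi=1$, then $N=cT_j$ and $\Theta=cj$, and the shell contributes $\gtrsim\bar y^{-\Theta}\log\bar y$. ∎

### 6.5 Proof of the main theorem

*Proof of Theorem 5.1.* Substitute Lemma 6.6 into Lemma 6.5 and compare with (2.1). ∎

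*Proof of Corollary 5.2.* Write $x_+=\max(x,0)$. In both cases, the optimal $t$ and $z$ are uniquely determined by $s$.

In case 1, $\mathcal N$ is empty. The program $(\mathrm P_k)$ reduces to minimizing $\alpha s+\gamma_k(\frac12-s)_+$, where $\gamma_k=\frac{|S_k|-1}2+\sum_{\ell\notin S_k}\beta_\ell$. Its value is $\frac12\min(\alpha,\gamma_k)$. Its minimizers form a segment if $\alpha=\gamma_k$, and a point otherwise. Each $(\mathrm Q_j)$ has the value $\alpha/2$ and a unique minimizer.

In case 2, the common constraints reduce to $s+z_\ell\ge1$ for $\ell\notin S$, and all $\theta_{k\ell}=1$. The program $(\mathrm P_k)$ reduces to minimizing
$$\alpha s+\tfrac{|S|-1}2\big(\tfrac12-s\big)_++\beta_0(1-s)_+ .$$
Each $(\mathrm Q_j)$ minimizes the same function on $s\ge\frac12$ or on $s\ge1$. The values at $s=1,\frac12,0$ are the three stated terms. The function has a flat piece exactly at the stated values of $\alpha$. ∎

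*Proof of Theorem 5.3.* In case (2), put $\Theta=0$ and $\alpha_{\rm cr}=c/2$. In cases (1) and (2) we then have $N\sigma-\Theta=2N(\alpha-\alpha_{\rm cr})$. By Lemma 6.7, it suffices to show that, as $Y\to\infty$,
$$\mathcal J(Y)\asymp Y^{\max(N\sigma-\Theta,\,0)}(\log Y)^{m-1}\tag{6.14}$$
with the stated $m$.

In case (2), and in the situation of Lemma 6.8(a), we have $\Theta=0$ and $\mathcal J\asymp(\int_1^Yy^{\sigma-1}dy)^N$. This gives (6.14).

In the situation of Lemma 6.8(b), we have $\Theta=N$. The two bounds of that lemma give the same order for $\mathcal J$. It is $1$ for $\sigma<1$, $(\log Y)^{N+\chi}$ for $\sigma=1$, and $Y^{N(\sigma-1)}(\log Y)^\chi$ for $\sigma>1$.

In the situation of Lemma 6.8(c), use $\log\bar y$ and the $N-1$ differences $\log(y_h/y_1)$ as coordinates. The factor $(y_-/y_+)^{\eta'}$ is integrable in the differences, and the region $y_+\le2y_-$ gives a matching lower bound. Hence
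$$\mathcal J(Y)\asymp\int_1^Y\bar y^{N\sigma-\Theta}(\log2\bar y)^\chi\,\frac{d\bar y}{\bar y},$$
which is (6.14). This proves parts (1) and (2).

For part (3), Lemmas 6.5 and 6.6 already bound $V$ from below by the order corresponding to (1.2). For the upper bound, note that $\nu+rc=rL-1$ and
$$\Psi^{-c}\le\prod_h\max(1,y_h|\xi_h|)^{-c/N},\qquad\xi_h\in\mathbb R^{r-1}.$$
If $c/N>r-1$, this gives $\mathcal I\lesssim\prod_hy_h^{-(r-1)}$. Since $\sigma-(r-1)=2\alpha-(L-1)$, Lemma 6.7 yields (1.2).

Otherwise the hypothesis says that $\sigma<c/N\le r-1$. In particular $c>0$ and $\alpha<\frac{L-1}2$. Choose $\kappa$ with $\max(\sigma,0)<\kappa<c/N$. Then $\mathcal I\lesssim\prod_hy_h^{-\kappa}$, so $\mathcal J$ is bounded. Thus $V\lesssim\varepsilon^{rL-1+N\alpha}$, as required. ∎

## 7 Phase transition due to prior distribution hyperparameters

Take all $\alpha_h=\alpha$. We call a value of $\alpha$ **critical** if the coefficient $\lambda$ in (1.1) is not differentiable there.

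For positive true parameters and $M\ge2\tau+2$, the only critical value is $\frac{L-1}2$, as in [1, 5]. At this value the free energy contains the term $-(H-H^*)\log\log n$.

In the boundary case of Corollary 5.2(2) with $|S|\ge2$, there are two critical values, $\beta_0$ and $\beta_0+\frac{|S|-1}2$. The three phases have the minimizers $s=1,\frac12,0$. These correspond to redundant weights of order $n^{-1}$, $n^{-1/2}$ and $1$.

In Theorem 5.3(1) with $L\ge3$ and $E\ge1$, the critical value equals $\frac{L-1}2$ as long as $N\le L-2$. For larger $N$ we have $\Theta<N$, so the critical value is smaller, and it tends to $\frac{L-2}2$ as $N\to\infty$. Taking $M=2r-1=2\tau+1$ shows that the hypothesis $M\ge2\tau+2$ of Theorem 5.1 cannot be lowered in general.

For example, take $L=3$, $H^*=2$, positive true parameters, $H\ge3$, and the uniform prior.

| Trials | $\lambda$ | $m$ |
|---|---|---|
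| $M=2$ | $(H+6)/4$ | $1$ |
| $M=3$ | $(H+9)/4$ | $3$ if $H=3$, otherwise $1$ |
| $M\ge4$ | $(H+3)/2$ | $H-1$ |

For binomial mixtures with positive true parameters and the uniform prior, we obtain $\lambda=(H+3H^*-2)/4$ if $M\ge2H^*$, and $\lambda=M/2$ otherwise. In both cases $m=1$. In particular, the bound in Theorem 4.2 is exact.

## 8 Conclusions

We have determined the RLCT and the multiplicity of multinomial mixtures for all component numbers and all true parameters when $M\ge2\tau+2$. For positive true parameters, we have also solved the collinear case for every $M\ge2$ and the linearly independent case for $M=2$.

For linearly independent components with $M=3$ and $H^*\ge3$, our result covers only the range in Theorem 5.3(3). Other configurations with $M\le2\tau+1$, including those with zero entries, remain open.
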